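\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ord}{\operatorname{ord}}

\title{On the Limits of Computing Flat Outputs from Distributions for a Triangular Form with Unequal Input Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the flat triangular form based on the extended chained form, with input integrator chains of lengths $k_1\geq k_2$. For $k_1-k_2\leq 1$, it is known that differentiation and algebraic operations yield, at generic points, an integrable codistribution whose first integrals are all components of flat outputs. We show that this range cannot be enlarged. For all lengths with $k_1-k_2\geq 2$, we construct a polynomial system which is generically static feedback equivalent to the triangular form but has no such codistribution with algebraic, or even Liouvillian, coefficients. Flat outputs of arbitrary order are admitted. Consequently, no endogenous dynamic feedback with Liouvillian states linearizes this system. We also show that no smooth formula in finitely many derivatives of the system equations yields such a codistribution for all systems with these chain lengths.
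\end{abstract}

\section{Introduction}

A control system $\dot x=f(x,u)$ is flat if its trajectories are freely parameterized by a flat output, a tuple of functions of $x$, $u$ and finitely many time derivatives of $u$, see \citet{FLMR95,FLMR99}. For several classes of two-input systems, flat outputs are found by a common scheme. An involutive distribution is computed by differentiation and algebraic operations, and any of its first integrals can then be taken as the first component of a flat output. This applies to static feedback linearizable systems \citep{JR80}, to flat driftless systems \citep{MR94,LR12}, and to systems linearizable by an endogenous dynamic feedback of dimension at most two \citep{GKS21}.

Structurally flat triangular forms are a main source of such classes. In \citet{GKS20a}, the scheme is carried out for a form in which integrator chains are attached to the outputs and to the inputs of an extended chained form. The two input chains have equal length there, and unequal lengths are left for future research. A length difference of one is settled in \citet{GKS20b}, at the cost of solving a quadratic equation. The form with an arbitrary difference appears in \citet{HGS25}, see also \citet{H26}. The algorithm given there is guaranteed to cover differences up to one, and its authors point out that it is not a complete solution for general triangular systems.

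In this paper, we show that a difference of one is the exact limit of the scheme. For every larger difference, we give a polynomial system, generically static feedback equivalent to the triangular form, for which no suitable distribution has algebraic coefficients. This remains true if quadratures and exponentials are allowed, and the same obstruction applies to linearizing endogenous dynamic feedback. We also exclude smooth formulas of any finite differential order. The smallest example has seven states. In contrast to the lower bounds in \citet{AP07} and \citet{GKS22}, which exclude flat outputs of low order, our statements hold for all orders. They concern the construction of flat outputs and do not rule out a test which only decides equivalence to the triangular form.

\section{Notation}

We consider affine input systems (AI-systems) $\dot x=a(x)+b_1(x)u^1+b_2(x)u^2$. The $j$-th time derivative of a function or one-form is denoted by a subscript $[j]$. Functions and one-forms are smooth and involve finitely many of the coordinates $x,u,u_{[1]},\ldots$. We work locally near generic points, that is, points of an open dense set, and shrink domains so that ranks are constant. For plane vectors we write $v\times w=v^1w^2-v^2w^1$. Any four plane vectors satisfy
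\begin{equation}\label{eq:pluecker}
(q\times e)(p\times v)-(q\times v)(p\times e)=(q\times p)(e\times v).
\end{equation}

A pair of functions is a \emph{flat output} if these functions and their time derivatives can replace $x,u,u_{[1]},\ldots$ as local coordinates. No bound on their order is imposed. A \emph{first integral} of a codistribution $W$ is a locally defined function $\varphi$ with $0\neq\D\varphi\in W$. We call an integrable codistribution $W\neq0$ of finite rank \emph{generating} if each of its first integrals is, near generic points, a component of a flat output. For instance, if $(y^1,y^2)$ is a flat output, then $\Span{\D y^1}$ and $\Span{\D y^1,\D y^2}$ are generating.

A function is \emph{Liouvillian} if it belongs to a finite tower $F_0\subset F_1\subset\cdots$ of fields of meromorphic functions of the following kind. The field $F_0$ consists of the rational functions of the coordinates, with complex coefficients. In each step $F_{i+1}=F_i(\tau)$, where $\tau$ is algebraic over $F_i$, or $\D\tau$ has coefficients in $F_i$, or $\D\tau/\tau$ has coefficients in $F_i$. These are the functions obtained from rational ones by algebraic operations, quadratures and exponentials, see \citet{S92}. They are closed under differentiation. A codistribution is called algebraic, respectively Liouvillian, if it has a basis with such coefficients. Nothing is required of its first integrals.

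\section{Known results}\label{se:known}

For integers $k_1\geq k_2\geq0$, $n_{1,1},n_{1,2}\geq0$ and $n_2\geq3$, consider the triangular form
\begin{equation}\label{eq:tf}
\begin{aligned}
&\dot x_{1,j}^1=x_{1,j}^2,\ \ldots,\ \dot x_{1,j}^{n_{1,j}}=x_2^j, && j=1,2,\\[1ex]
&\dot x_2^1=x_{3,2}^1,\\
&\dot x_2^i=x_2^{i+1}x_{3,2}^1+a_2^i(x_1,x_2^1,\ldots,x_2^{i+1}), && i=2,\ldots,n_2-1,\\
&\dot x_2^{n_2}=x_{3,1}^1,\\[1ex]
&\dot x_{3,j}^1=x_{3,j}^2,\ \ldots,\ \dot x_{3,j}^{k_j}=u^j, && j=1,2.
\end{aligned}
\end{equation}
Chains of length zero are absent, and $x_{3,j}^1$ means $u^j$ if $k_j=0$. We put $n_1=n_{1,1}+n_{1,2}$.

Let an AI-system be static feedback equivalent to \eqref{eq:tf}, and let $D_1=\Span{b_1,b_2}$ and $D_{i+1}=D_i+[a,D_i]$. If $k_1=k_2$, put $\Delta=D_{k_1+1}$. If $k_1=k_2+1$, put $\Delta=D_{k_1}+\Span{\mathrm{ad}_a^{k_1}b_p}$, where $b_p\in D_1$ is the input direction of the longer chain. It is one of at most two solutions of a system of homogeneous quadratic equations formed from Lie brackets. Let $G_0$ be the involutive closure of $\Delta$, and $G_{i+1}=G_i+[a,G_i]$. According to \citet[Section 5.1]{GKS20a} and \citet[Sections 4.1 and 4.2]{GKS20b}, the following codistributions are generating:
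\begin{itemize}
\item for $n_1\geq1$, the annihilator of the last $G_i$ which is not the whole tangent bundle;
\item for $n_1=0$, the annihilator of the Cauchy characteristic distribution of the derived flag $\Delta^{(n_2-3)}$.
\end{itemize}
The case $k_1=k_2+1$, $n_1=0$, $n_2=3$ is exceptional. Such a system is static feedback linearizable, and the annihilator of the last proper $D_i$ is generating.

We also need that the differential Galois group of the Airy equation $\psi''(l)=l\psi(l)$ over $\mathbb C(l)$ is $SL(2,\mathbb C)$, see \citet{K57} or \citet{PS03}. We use this in the following form. If $\Phi(l)$ is a fundamental matrix with $\det\Phi=1$, then every polynomial over $\mathbb C(l)$ which vanishes on the four entries of $\Phi$ is a multiple of $\det-1$.

\section{A family of polynomial systems equivalent to the triangular form}

Let $k_2\geq0$ and $k_1\geq k_2+2$. For a real polynomial $V$, consider the system
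\begin{equation}\label{eq:sys}
\Sigma_V:\qquad
\begin{aligned}
\dot Q&=P+(s-c+l^2)AQ, & \dot l&=s-c+l^2,\\
\dot P&=2lP-cQ+(s-c+l^2)AP, & s_{[k_1-2]}&=u^1,\\
\dot z&=c\,Q\times P, & c_{[k_2+1]}&=u^2,
\end{aligned}
\end{equation}
where
\[
A=\begin{pmatrix}0&1\\V(l)&0\end{pmatrix}.
\]
The states are $Q,P\in\mathbb R^2$ and the scalars $z$, $l$, $c,\ldots,c_{[k_2]}$ and $s,\ldots,s_{[k_1-3]}$. For $k_1=2$, the variable $s$ is the input $u^1$. Thus $\Sigma_V$ is a polynomial AI-system with $k_1+k_2+5$ states.

\begin{prop}\label{prop:tf}
Near generic points, $\Sigma_V$ is static feedback equivalent to \eqref{eq:tf} with $n_{1,1}=2$, $n_{1,2}=0$, $n_2=3$ and input chains of lengths $k_1,k_2$.
\end{prop}

\begin{proof}
Let $\Phi(l)$ be a real solution of $\Phi'=A\Phi$ with $\det\Phi=1$, and put
\begin{equation}\label{eq:initial}
q=\Phi^{-1}Q,\qquad p=\Phi^{-1}P,\qquad I=q\times p=Q\times P.
\end{equation}
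Then
\begin{equation}\label{eq:untwisted}
\dot q=p,\qquad \ddot q=2lp-cq,\qquad \dot I=2lI,\qquad \dot z=cI=p\times\ddot q.
\end{equation}
Assume $Iq^1\neq0$, and put $\sigma=q^2/q^1$ and $\eta=\frac12(z-p^1p^2)+q^2\ddot q^1$. Differentiation gives $\dot\sigma=I/(q^1)^2$, $\dot\eta=q^2q^1_{[3]}$ and
\[
l=\frac{\ddot\sigma}{2\dot\sigma}+\frac{\dot q^1}{q^1},\qquad
c=\frac{2l\dot q^1-\ddot q^1}{q^1},\qquad
s=\frac{\sigma_{[3]}}{2\dot\sigma}-\frac{3\ddot\sigma^2}{4\dot\sigma^2}.
\]
The states $(q,p,z,l,c)$ can therefore be replaced by $\eta$ and the derivatives of $q^1$ and $\sigma$ up to order two. Next, each $s_{[j]}$ can be replaced by $\sigma_{[j+3]}$. Since $k_2+2\leq k_1$, each $c_{[j]}$ can then be replaced by $q^1_{[j+2]}$. For the inputs, these replacements form an invertible affine feedback. Hence
\begin{gather*}
(x_{1,1}^1,x_{1,1}^2)=(q^1,\dot q^1),\qquad (x_2^1,x_2^2,x_2^3)=(\ddot q^1,\eta/q^1,\sigma),\\
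x_{3,1}^j=\sigma_{[j]},\qquad x_{3,2}^j=q^1_{[j+2]},
\end{gather*}
with the new inputs $\sigma_{[k_1+1]}$ and $q^1_{[k_2+3]}$, is a static feedback transformation. All resulting equations are integrators, except for
\[
\dot x_2^2=x_2^3x_{3,2}^1-x_2^2x_{1,1}^2/x_{1,1}^1 .
\]
This is of the form \eqref{eq:tf}.
\end{proof}

\section{Limits of the computation of flat outputs}

The following theorem is our main result. Item (a) restates the known results of Section~\ref{se:known}, and items (b) and (c) are new.

\begin{thm}\label{thm:main}
Let $k_1\geq k_2\geq0$.
\begin{enumerate}
\item[(a)] If $k_1-k_2\leq1$, then every rational AI-system which is static feedback equivalent to \eqref{eq:tf} has an algebraic generating codistribution near generic points.
\item[(b)] If $k_1-k_2\geq2$, then the system $\Sigma_V$ with $V(l)=l$ has no Liouvillian generating codistribution on any nonempty open set.
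\item[(c)] Let $k_1-k_2\geq2$ and $N\geq0$. Let $\theta^1,\ldots,\theta^m$ be pointwise independent combinations of $\D x,\D u,\ldots,\D u_{[N]}$ whose coefficients are smooth functions of $(x,u,\ldots,u_{[N]},V_0,\ldots,V_N)$ on a nonempty open set. For a polynomial $V$, let $W_V$ be their span after the substitution $V_j=V^{(j)}(l)$. Then there is a $V$ such that $W_V$ has a nonempty domain and is not generating for $\Sigma_V$.
\end{enumerate}
\end{thm}

By item (b), no flat output $(y^1,y^2)$ of that system has a Liouvillian $\Span{\D y^1}$, $\Span{\D y^2}$ or $\Span{\D y^1,\D y^2}$. This is much stronger than the statement that the functions $y^j$ are not Liouvillian, which can already happen for static feedback linearizable systems.

Item (c) allows arbitrary smooth functions, but no quadratures. The derivatives of the right-hand side of $\Sigma_V$ up to order $N$ are functions of $x$, $u$ and $V(l),\ldots,V^{(N)}(l)$. Therefore, no smooth formula in finitely many derivatives of the system equations yields a generating codistribution for all systems $\Sigma_V$.

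\begin{cor}\label{cor:fb}
Let $k_1-k_2\geq2$ and $V(l)=l$. No endogenous dynamic feedback whose states are Liouvillian functions of $x,u,u_{[1]},\ldots$ renders $\Sigma_V$ static feedback linearizable. In particular, no Liouvillian input transformation followed by prolongations does so.
\end{cor}

\begin{proof}
Suppose that such a feedback exists, with states $\zeta$. As in \citet{AMP95}, put $H_0=\Span{\D x,\D\zeta}$ and $H_{i+1}=\{\theta\in H_i:\dot\theta\in H_i\}$. These codistributions are obtained by differentiation and linear algebra, so they are Liouvillian. In Brunovsky coordinates, the last nonzero one is spanned by the differentials of one or both components of a linearizing output. Since the feedback is endogenous, this output is a flat output of $\Sigma_V$, contrary to item (b).
\end{proof}

\subsection{Determining flat outputs}

One solution of a scalar Riccati equation overcomes the obstruction. If $(\psi,\psi')^T$ is the second column of $\Phi$, then $q^1=\psi'Q^1-\psi Q^2$. By the proof of Proposition~\ref{prop:tf}, $(q^1,\eta)$ is a flat output. With $\varrho=\psi'/\psi$, we obtain the generating codistribution
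\begin{equation}\label{eq:riccati}
\Span{\varrho\,\D Q^1-\D Q^2+(VQ^1-\varrho Q^2)\D l},\qquad \varrho'=V-\varrho^2 .
\end{equation}
Every solution $\varrho$ can be used, because \eqref{eq:untwisted} is invariant under the action of $SL(2,\mathbb R)$ on $q$. For $V(l)=l$, it is classical that no solution is Liouvillian. The difficulty in Theorem~\ref{thm:main} lies in excluding all other flat outputs, see Example~2.

\subsection{Remarks and limitations}

The theorem does not exclude procedures which first solve a differential equation such as \eqref{eq:riccati} and then compute further distributions. Nor does it exclude an algebraic codistribution of candidates, only some of whose first integrals are components of flat outputs, see Example~1. Our systems have $n_2=3$, and we make no claim about the subclasses with a fixed $n_2\geq4$. Corollary~\ref{cor:fb} does not cover feedback which is not endogenous.

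After replacing $z$ by $(z+p^1p^2)/2$, the last equation of \eqref{eq:untwisted} becomes $\dot z=\dot q^1\ddot q^2$. This is an instance of a bilinear example in \citet{MMR03}, which is also discussed in \citet{GKS22}. The comparison of highest derivatives in Step~3 below goes back to \citet{H12}, and was developed for control systems in \citet{R94} and \citet{AP07}.

\subsection{Proof of Theorem~\ref{thm:main}}

For item (b), we need the following lemma. It is a variant of the known fact that the Airy equation has no Liouvillian first integral, see \citet{S92} for the general theory and \citet{DM26} for this fact. A proof is given in Appendix~\ref{ap}.

\begin{lem}\label{lem:liouville}
Let $V(l)=l$. In coordinates consisting of $Q,P,l$ and further variables, put
\begin{equation}\label{eq:X}
X=\partial_l+(AQ)\cdot\partial_Q+(AP)\cdot\partial_P .
\end{equation}
Every Liouvillian function $\alpha$ with $X\alpha=0$ depends on $Q$ and $P$ only through $Q\times P$.
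\end{lem}

We construct a collection of coordinate systems, called charts, in each of which a generating codistribution has an order of at least $-1$. We then show that for a codistribution contradicting (b) or (c), the order can always be lowered by passing to another chart.

\paragraph{Step 1: Charts.}
For $\nu\in\{1,-\frac13\}$, consider the equation
\[
M_\nu:\qquad \dot z=h\,p\times\ddot q,\qquad p=\dot q,\quad I=q\times p\neq0,\quad h=I^{\nu-1},
\]
where cube roots are real. Its coordinates are $z,q,q_{[1]},\ldots$. The other value of $\nu$ is $\tilde\nu=-\nu/(2\nu+1)$, and the number $\kappa=1+1/\nu=\pm2$ changes sign when $\nu$ is replaced by $\tilde\nu$. We define two transformations from $M_\nu$ to $M_{\tilde\nu}$. The first one is
\[
T_1:\qquad \tilde q=I^{-\nu-1}q,\qquad \tilde z=z+(\nu+1)h\dot I.
\]
Here $\tilde I=I^{-2\nu-1}$ and $\tilde h=I^{2\nu+2}h$. With $\ell=\dot I/I$, differentiation gives
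\[
\tilde h\,\dot{\tilde q}\times\ddot{\tilde q}=h\,p\times\ddot q+(\nu+1)I^\nu(\dot\ell+\nu\ell^2)=\dot{\tilde z}.
\]
Since $(\tilde\nu+1)(2\nu+1)=\nu+1$, applying $T_1$ twice gives the identity.

For any function $\alpha$, put $w=(p-\alpha q)/I$ and $v=\dot w\times w$. Then
\begin{equation}\label{eq:frame}
q\times w=1,\qquad \dot q=\alpha q+Iw,\qquad \dot w=vq-\alpha w .
\end{equation}
Thus $\ddot q=(\dot\alpha+\alpha^2+Iv)q+\dot Iw$, and $M_\nu$ is equivalent to
\begin{equation}\label{eq:beta}
\frac{\D}{\D t}\Big(z-\frac{\alpha I^\nu}{\nu}\Big)=-I^\nu(\kappa\dot\alpha+\alpha^2+Iv).
\end{equation}
For $\alpha=\nu z/I^\nu$, this reads $\kappa\dot\alpha+\alpha^2+Iv=0$. Here $v\neq0$ generically, since $\dot\alpha$ depends on $\ddot q$. The last equation and \eqref{eq:frame} are preserved by the substitution
\[
(q,w,\alpha,I,v,\kappa)\mapsto(w,-q,-\alpha,-v,-I,-\kappa).
\]
With this choice of $\alpha$, we therefore obtain the second transformation
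\[
T_2:\qquad \tilde q=w,\qquad \tilde z=-\alpha(-v)^{\tilde\nu}/\tilde\nu .
\]
Applying it twice gives $(-q,z)$, so it is invertible as well.

By \eqref{eq:untwisted}, the pair $(q,z)$ from \eqref{eq:initial} identifies $\Sigma_V$ with $M_1$. A \emph{chart} is a pair obtained from this initial pair by finitely many applications of $T_1$, $T_2$ and shifts of $z$ by constants. From now on, $q,p,z,I,\nu$ refer to an arbitrary chart, and $Q=\Phi(l)q$, $P=\Phi(l)p$. The function $l$ keeps its original meaning.

We call $I_{[j]},z_{[j]}$, $j\geq0$, the invariants of the chart. Because
\begin{equation}\label{eq:qdd}
\ddot q=(\dot I/I)\,p-(\dot z/I^\nu)\,q,
\end{equation}
the functions $q,p,z$ together with the invariants with $j\geq1$ are coordinates. Each of our transformations, and its inverse, has the form $\tilde q=\gamma_1q+\gamma_2p$, $\tilde z=\gamma_3$, where the $\gamma_i$ are algebraic functions of the invariants. By \eqref{eq:qdd}, this form is preserved under differentiation and composition.

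In particular, the function $I$ of the initial chart is a nonconstant algebraic function of the invariants of any chart. Its logarithmic time derivative is $2l$, so $l$ depends on some invariant with $j\geq1$. We replace this invariant by $l$, and denote the remaining ones with $j\geq1$ by $\omega$. This gives the two coordinate systems
\begin{equation}\label{eq:coords}
(q,p,z,l,\omega)\qquad\text{and}\qquad(Q,P,z,l,\omega),
\end{equation}
which have the following properties.
\begin{itemize}
\item[(C1)] The second system and the original coordinates $x,u,u_{[1]},\ldots$ are algebraic functions of each other, by formulas which do not involve $V$. For the initial chart, this follows from $\dot I=2lI$, $\dot z=cI$ and $\dot l=s-c+l^2$. For the others, it follows from the form of the transformations.
\item[(C2)] The vector field $\partial_l$ of the first system is \eqref{eq:X} in the second. Thus $X$ annihilates every function of $(q,p,z)$.
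\item[(C3)] The forms $\D z$, $q\times\D q_{[j]}$, $p\times\D q_{[j]}$, $j\geq0$, are a coframe whose coefficients are algebraic in $x,u,u_{[1]},\ldots$ and $V(l)$. This follows from \eqref{eq:qdd}, $\det\Phi=1$, $\Phi\,\D q=\D Q-AQ\,\D l$ and $\Phi\,\D p=\D P-AP\,\D l$.
\end{itemize}

\paragraph{Step 2: Order and leading vector.}
Fix a chart, and put $\Omega_N=\Span{\D z,\D q,\ldots,\D q_{[N]}}$ for $N\geq1$. Time differentiation maps $\Omega_N$ into $\Omega_{N+1}$. The time derivatives of a one-form $\theta\neq0$ are linearly independent, as one sees from their highest terms in the coordinates of a flat output. Hence they do not all belong to $\Omega_1$. It follows that there are a unique integer $k$, possibly negative, and a unique vector $\varepsilon\neq0$ of two functions with
\[
\theta_{[j]}\equiv\varepsilon\times\D q_{[k+j]}\mod\Omega_{k+j-1}\qquad\text{for } k+j\geq2,
\]
and $\theta_{[j]}\in\Omega_1$ for $k+j\leq1$. We call $k=\ord\theta$ the \emph{order} and $\varepsilon$ the \emph{leading vector} of $\theta$. On the forms of order at most $k$, the map $\theta\mapsto\varepsilon$, extended by zero on forms of lower order, is linear over functions by the Leibniz rule. The order of a codistribution is the largest order of its elements.

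\paragraph{Step 3: Components of flat outputs.}
Let $(\varphi,y)$ be any flat output. In the coordinates $\varphi_{[j]},y_{[j]}$, put $\xi_j=\partial/\partial y_{[j]}$, with $\xi_{-1}=0$. Then
\[
\xi_j\dot F=\tfrac{\D}{\D t}(\xi_jF)+\xi_{j-1}F .
\]
Let $\deg F$ be the largest $j$ with $\xi_jF\neq0$, or $-\infty$ if there is none. We have $\deg\dot F=\deg F+1$. If $\deg q=-\infty$, then $M_\nu$ gives $\deg z=-\infty$, which is impossible since $y$ is a function of $z,q,q_{[1]},\ldots$. We can therefore put
\[
r=\deg q\geq0,\qquad e=\xi_rq\neq0,\qquad f=\xi_{r-1}q .
\]
The vectors $e$ and $f$ have degree at most $r$, and induction gives
\begin{equation}\label{eq:top}
\xi_{r+j}q_{[j]}=e,\qquad \xi_{r+j-1}q_{[j]}=j\dot e+f .
\end{equation}
We also use the vector fields $B_1=\partial_{p^1}-hp^2\partial_z$ and $B_2=\partial_{p^2}+hp^1\partial_z$ in the coordinates $z,q,p,\ddot q,\ldots$. They satisfy $[B_1,B_2]=(\nu+1)h\,\partial_z\neq0$.

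\begin{lem}\label{lem:component}
The following holds for every flat output $(\varphi,y)$ and every chart.
\begin{enumerate}
\item[(i)] $\ord\D\varphi=r-1$, and the leading vector of $\D\varphi$ is parallel to $e$.
\item[(ii)] The direction of $e$ depends only on $(q,p,z)$ and is constant along $e^1B_1+e^2B_2$.
\item[(iii)] If $e=\gamma q$, then $q\times f=-\frac{2\nu+1}{\nu+1}\gamma I$. In particular, $\varphi\neq q^2/q^1$.
\end{enumerate}
\end{lem}

\begin{proof}
From $M_\nu$ we get $\deg z\leq r+1$ and
\[
\xi_{r+1}z=\xi_{r+2}\dot z=h\,p\times e .
\]
Put $g=\dot e+f=\xi_rp$ and $h'=\D h/\D I$, so that $Ih'=(\nu-1)h$. By \eqref{eq:top} and \eqref{eq:pluecker},
\begin{align*}
\xi_rz&=\xi_{r+1}\dot z-\tfrac{\D}{\D t}(\xi_{r+1}z)\\
&=h'\big[(q\times e)(p\times\ddot q)-(q\times\ddot q)(p\times e)\big]+2h\,e\times\ddot q+h\,p\times g\\
&=(\nu+1)h\,e\times\ddot q+h\,p\times g .
\end{align*}
Differentiating once more, with $\xi_{r+1}g=\xi_re$, gives
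\begin{align*}
\xi_{r+1}\xi_rz&=h'(q\times e)\big[(\nu+1)\,e\times\ddot q+p\times g\big]\\
&\qquad+(\nu+1)h\,e\times(2\dot e+f)+h\,e\times g+h\,p\times\xi_re,\\
\xi_r\xi_{r+1}z&=h'(e\times p+q\times g)(p\times e)+h\,g\times e+h\,p\times\xi_re .
\end{align*}
These expressions are equal. Using \eqref{eq:pluecker} again and multiplying by $I/h$, we obtain
\begin{equation}\label{eq:key}
(\nu+1)I\,e\times(3\dot e+2f)+(\nu-1)\big[(\nu+1)(q\times e)(e\times\ddot q)+(p\times e)^2\big]=0 .
\end{equation}

(i) Let $\D\varphi$ have order $k$ and leading vector $\varepsilon$. For large $j$, we have $0=\xi_{r+k+j}\varphi_{[j]}=\varepsilon\times e$. Now let $N$ be large, and project $\Omega_N$ along the span of all $\D\varphi_{[j]}$. The kernel is spanned by $\D\varphi,\ldots,\D\varphi_{[N-k]}$. The image contains the $\D y_{[j]}$ with $j<r$, since $N$ is large. By \eqref{eq:top} and $\deg z\leq r+1$, it equals $\Span{\D y,\ldots,\D y_{[r+N]}}$. Hence $2N+3=(N-k+1)+(r+N+1)$, that is, $k=r-1$.

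(ii) After a constant rotation of $q$, we may assume $e^1\neq0$. The slope $\lambda=e^2/e^1$ has degree at most $r$. Suppose that it depends on $q_{[N]}$, with $N\geq2$ maximal. From $\xi_{r+N}\lambda=0$ we get $\partial_{q_{[N]}}\lambda\cdot e=0$. Thus $\partial_{q_{[N]}}\lambda=\mu(-\lambda,1)$ with $\mu\neq0$. The equation $\xi_{r+N-1}\lambda=0$, divided by $e^1$, now reads
\[
\mu\,\frac{e\times(N\dot e+f)}{(e^1)^2}+\partial_{q_{[N-1]}}\lambda\cdot\frac{e}{e^1}+\partial_z\lambda\,\frac{\xi_{r+N-1}z}{e^1}=0 .
\]
The factor $\mu$ and the last two terms depend only on $z,q,\ldots,q_{[N]}$. By \eqref{eq:key} and $e\times\dot e=(e^1)^2\dot\lambda$, the first fraction equals $(N-\frac32)\dot\lambda$ plus a function of $q,p,\ddot q,\lambda$. Since $N\neq\frac32$, the function $\dot\lambda$ is independent of $q_{[N+1]}$. This contradicts the choice of $N$. Hence $\lambda=\lambda(q,p,z)$, and $0=\xi_{r+1}\lambda=(e^1B_1+e^2B_2)\lambda$.

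(iii) For $e=\gamma q$, we have $e\times\dot e=\gamma^2I$ and $p\times e=-\gamma I$. Substitution into \eqref{eq:key} gives the formula, so $q\times f\neq0$. If $\varphi=q^2/q^1$, then $\xi_r\varphi=\xi_{r-1}\varphi=0$ would give $q\times e=q\times f=0$, a contradiction.
\end{proof}

\paragraph{Step 4: The direction of a generating codistribution.}

\begin{lem}\label{lem:direction}
A generating codistribution $W$ has order $k\geq-1$ in every chart. It has a basis $\D\varphi^1,\ldots,\D\varphi^m$ of forms of order $k$ whose leading vectors are parallel.
\end{lem}

\begin{proof}
Take a basis of exact forms. One of them has order $k$, and we add it to those of lower order. Lemma~\ref{lem:component}(i) gives $k\geq-1$.

Suppose that the leading vectors $\varepsilon_1,\varepsilon_2$ of $\D\varphi^1,\D\varphi^2$ are independent. For a function $H(\varphi^1,\varphi^2)$ with partial derivatives $H_i$ and $H_{ij}$, the leading vector of $\D H$ is $H_1\varepsilon_1+H_2\varepsilon_2$. Let $\lambda$ be its slope. Fix a point and a number $\lambda_0$, and prescribe $H_1,H_2$ at this point such that the leading vector is $\varepsilon_0=(1,\lambda_0)$. At this point,
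\[
\D\lambda=\sum_{i,j=1}^2(\varepsilon_0\times\varepsilon_i)H_{ij}\,\D\varphi^j+\text{terms independent of the }H_{ij}.
\]
As the Hessian of $H$ varies, the sum runs through $\Span{\D\varphi^1,\D\varphi^2}$. By Lemma~\ref{lem:component}(ii) and continuity, each such $\D\lambda$ belongs to $\Omega_1$ and annihilates $B_1+\lambda_0B_2$. The same therefore holds for $\D\varphi^1$ and $\D\varphi^2$.

Since the point and $\lambda_0$ were arbitrary, $\varphi^1$ and $\varphi^2$ are functions of $(q,p,z)$ annihilated by $B_1$, $B_2$ and $[B_1,B_2]$. They are thus independent functions of $q$ alone. Then $q^2/q^1$ is a first integral of $W$, contrary to Lemma~\ref{lem:component}(iii).
\end{proof}

Let $\varepsilon$ span the common direction of these leading vectors. We call $W$ \emph{radial} in the chart if $q\times\varepsilon=0$. Otherwise, we put
\begin{equation}\label{eq:alpha}
\alpha=\frac{p\times\varepsilon}{q\times\varepsilon},
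\end{equation}
so that $\varepsilon$ is parallel to $p-\alpha q$. By Lemma~\ref{lem:component}, $\alpha$ is a function of $(q,p,z)$.

\paragraph{Step 5: Lowering the order.}

\begin{lem}\label{lem:descent}
Let $W$ be generating. If $W$ is radial, then $T_1$ lowers its order. If $W$ is not radial and $\alpha$ depends only on $(I,z)$, then $\beta=z-\alpha I^\nu/\nu$ is constant, and the shift $z\mapsto z-\beta$ followed by $T_2$ lowers the order of $W$.
\end{lem}

\begin{proof}
Let $\varphi$ be any of the functions $\varphi^i$ of Lemma~\ref{lem:direction}. Complete it to a flat output and use the notation of Step~3. By Lemma~\ref{lem:component}(i), applied in both charts, the order drops if $\deg\tilde q<r$.

In the radial case, $e=\gamma q$. Then $\xi_{r+1}I=q\times e=0$, and Lemma~\ref{lem:component}(iii) gives
\[
\xi_rI=e\times p+q\times(\dot e+f)=2\gamma I+q\times f=\frac{\gamma I}{\nu+1}.
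\]
Hence $\xi_j(I^{-\nu-1}q)=0$ for all $j\geq r$, as required.

In the other case, define $w$ and $v$ as in \eqref{eq:frame}, with $\alpha$ from \eqref{eq:alpha}. The vector $w=e/(q\times e)$ has degree at most $r$. The same holds for $\alpha$ and $\beta$, because
\[
\xi_{r+1}\alpha=\frac{e\times e}{q\times e}=0,\qquad \xi_{r+1}\beta=h\,p\times e-\alpha h\,q\times e=0 .
\]
Consequently, $I=q\times\dot q$, $v=\dot w\times w$, $\dot\alpha$ and $\dot\beta$ are affine in $y_{[r+1]}$. Since $\xi_{r+1}I=q\times e\neq0$, we can use $I$ as a coordinate in place of $y_{[r+1]}$ and write
\[
v=v_0+v_1I,\qquad\dot\alpha=\alpha_0+\alpha_1I,\qquad\dot\beta=\beta_0+\beta_1I,
\]
with coefficients of degree at most $r$. Equation \eqref{eq:beta} becomes the following identity in $I$:
\[
\beta_0+\beta_1I=-I^\nu\big(\kappa\alpha_0+\alpha^2+(\kappa\alpha_1+v_0)I+v_1I^2\big).
\]
For $\nu=-\frac13$, both sides must vanish. Thus $v_1=0$ and $\dot\beta=0$, so $\beta$ is constant.

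For $\nu=1$, we get $v_1=0$, $\beta_0=0$ and $\beta_1=-2\alpha_0-\alpha^2$. Suppose that $\D\beta\neq0$. The functions $\alpha$ and $\beta$ of $(I,z)$ are annihilated by $\xi_{r+1}$, whereas $I$ is not. They are therefore dependent, say $\alpha=G(\beta)$. Then $\alpha_0=G'(\beta)\beta_0=0$, and so $\dot\beta=-\alpha^2I$ is a function of $(I,z)$. This is impossible, since $\dot\beta=\dot I\,\partial_I\beta+\dot z\,\partial_z\beta$ and $I,z,\dot I,\dot z$ are independent. Thus $\beta$ is again constant.

For both values of $\nu$, we have $v_1=0$. Hence $\dot w=vq-\alpha w$ has degree at most $r$, and $\deg w<r$. After the shift, $\alpha=\nu z/I^\nu$, so $w$ is the vector $\tilde q$ of $T_2$.
\end{proof}

\paragraph{Step 6: Items (b) and (c).}
For item (b), suppose that $W$ is generating and Liouvillian. By Lemma~\ref{lem:direction}, we can choose a chart and an open subset on which the order of $W$ is as small as possible. By Lemma~\ref{lem:descent}, $W$ is not radial there.

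Some Liouvillian basis form $\theta$ of $W$ has maximal order, and its leading vector is parallel to $p-\alpha q$. Expand a high time derivative of $\theta$ in the coframe (C3). The coefficients are Liouvillian, and the quotient of the two highest ones is $-\alpha$. Thus $\alpha$ is Liouvillian. By (C1), it is also Liouvillian in the second coordinate system of \eqref{eq:coords}.

By (C2), we have $X\alpha=0$. Lemma~\ref{lem:liouville} shows that $\alpha$ is a function of $(I,z,l,\omega)$. Since it is also a function of $(q,p,z)$, it depends only on $(I,z)$. Lemma~\ref{lem:descent} now lowers the order, a contradiction.

For item (c), suppose that every $W_V$ with a nonempty domain is generating. We treat $V_0,V_1,\ldots$ as additional coordinates. Any finite list of their values at a given $l$ is attained by a polynomial, so an identity which holds for all $V$ holds identically in these coordinates. By (C1) and (C3), the coefficients of each $\theta^i_{[j]}$ in the coframe of a chart are smooth functions of finitely many of the extended coordinates.

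Choose a chart and an open subset of the extended space on which the order is as small as possible. As before, Lemma~\ref{lem:descent} excludes the radial case, and $\alpha$ is a smooth function on this subset. The equations $X\alpha=0$ for all $V$ combine to
\[
\Big(\partial_l+E_++V_0E_-+\sum_{j\geq0}V_{j+1}\partial_{V_j}\Big)\alpha=0,
\]
where $E_+=Q^2\partial_{Q^1}+P^2\partial_{P^1}$ and $E_-=Q^1\partial_{Q^2}+P^1\partial_{P^2}$.

If $\alpha$ depended on $V_j$, with $j$ maximal, the coefficient of $V_{j+1}$ would not vanish. So $\alpha$ is independent of all $V_j$, and it is annihilated by $E_-$ and by $\partial_l+E_+$ separately. Taking Lie brackets, we find that it is annihilated by $[E_+,E_-]$ and then by $E_+$. The fields $E_+$, $E_-$ and $[E_+,E_-]$ span the tangent spaces of the nonzero level sets of $Q\times P$.

As above, $\alpha$ therefore depends only on $(I,z)$, and it is the same function for all $V$. The constant $\beta$ of Lemma~\ref{lem:descent} is then independent of $V$ as well. Thus a single new chart lowers the order of all $W_V$, a contradiction. This completes the proof of Theorem~\ref{thm:main}.

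\section{Examples}

In this section, $q,p,z$ refer to the initial chart \eqref{eq:initial}, and $V(l)=l$.

\paragraph{Example 1.}
Let $k_1=2$ and $k_2=0$. With the new input $\bar u^1=u^1-c+l^2$, the system \eqref{eq:sys} reads
\begin{align*}
\dot Q^1&=P^1+Q^2\bar u^1, & \dot P^1&=2lP^1-cQ^1+P^2\bar u^1, & \dot l&=\bar u^1,\\
\dot Q^2&=P^2+lQ^1\bar u^1, & \dot P^2&=2lP^2-cQ^2+lP^1\bar u^1, & \dot c&=u^2,\\
\dot z&=c(Q^1P^2-Q^2P^1).
\end{align*}
In the state coordinates $(q,p,z,\ddot q)$, we have
\[
D_1=\Span{\partial_{\ddot q}},\qquad D_2=D_1+\Span{B_1,B_2},\qquad \overline D_2=D_2+\Span{\partial_z},
\]
where the bar denotes the involutive closure. The Cauchy characteristic distribution of $D_2$ is $D_1$, and $\overline D_2+[a,D_2]$ is the whole tangent bundle. The system thus meets all conditions of the main theorem of \citet{GKS20a} but one. The coupling condition requires $[a,D_2]$ to add one direction to $\overline D_2$, and here it adds two.

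The annihilator
\[
\overline D_2^{\perp}=\Span{\D q^1,\D q^2}=\Span{\D Q^1-Q^2\D l,\ \D Q^2-lQ^1\D l}
\]
is polynomial and contains all the codistributions \eqref{eq:riccati}. It is not generating, because $q^2/q^1$ is one of its first integrals.

A three-fold prolongation of the input $q^1_{[3]}$ renders the system static feedback linearizable, with the Brunovsky states $q^1,\ldots,q^1_{[5]},\eta,\ldots,\eta_{[3]}$. By Corollary~\ref{cor:fb}, no endogenous feedback with Liouvillian states achieves this, whatever its dimension.

\paragraph{Example 2.}
Applying $T_1$ and then $T_2$ maps $M_1$ to itself. With $\zeta=(z+2\dot I)/3$, this map is
\[
\hat q=Ip+(\zeta-2\dot I)q,\qquad \hat z=\zeta^3+2I\zeta\dot\zeta-2\zeta^2\dot I .
\]
Hence $\hat q^1$ is also a component of a flat output, and iterating the map gives further ones. Since
\[
\D\hat q^1\equiv-\tfrac43\,q^1\,q\times\D\ddot q\mod\Omega_1,
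\]
the generating codistribution $\Span{\D\hat q^1}$ is radial. Its leading direction can thus be written down without solving a Riccati equation. This is why the proof cannot stop at the initial chart and needs Step~5.

\section{Conclusion}

For the triangular form \eqref{eq:tf} with $k_1\geq k_2$, an algebraic generating codistribution exists generically for all equivalent rational systems if and only if $k_1-k_2\leq1$. For larger differences, neither quadratures nor smooth formulas of finite differential order suffice, even if flat outputs of arbitrary order are admitted. In our examples, one Riccati equation closes the gap. We leave open whether Riccati equations suffice for all systems equivalent to \eqref{eq:tf}, and whether our examples can be linearized by an algebraic dynamic feedback which is not endogenous.

\appendix
\section{Supplements}\label{ap}

We prove Lemma~\ref{lem:liouville}. The vector fields
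\[
Y_1=P\cdot\partial_Q,\qquad Y_2=Q\cdot\partial_P,\qquad Y_3=[Y_1,Y_2]
\]
commute with $X$ and span the tangent spaces of the nonzero level sets of $Q\times P$. They form a basis of a Lie algebra $\mathfrak{sl}_2$, so each of them is a constant linear combination of their brackets. Every field of a Liouvillian tower is closed under $X$ and the $Y_i$. We call a function annihilated by $X$ an \emph{integral}, and show by induction along the tower that the $Y_i$ annihilate all integrals.

\emph{Rational functions.} Let $R$ be a rational integral. Regard $(Q,P)$ as a $2\times2$ matrix, and fix generic values of the further variables. For a generic constant matrix $C$, the function $R(l,\Phi(l)C)$ is constant. By the property of the Airy equation stated in Section~\ref{se:known}, $R(l,SC)$ equals the same constant for all $S\in SL(2,\mathbb C)$ at which it is defined. Thus $R$ depends on $(Q,P)$ only through the determinant, and $Y_iR=0$.

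\emph{Algebraic extensions.} Suppose that the claim holds in $F$, and let $\alpha$ be an integral which is algebraic over $F$. Applying $X$ to its monic minimal equation shows that the coefficients of this equation are integrals. They are annihilated by $Y_i$, and applying $Y_i$ to the equation gives $Y_i\alpha=0$.

\emph{Transcendental extensions.} Suppose that the claim holds in $F$, that $\tau$ is transcendental over $F$, and that $\D\tau$ or $\D\tau/\tau$ has coefficients in $F$. We may assume that $F(\tau)$ contains an integral outside $F$. Write it as $R_1/R_2$ with coprime $R_1,R_2\in F[\tau]$, where $R_2$ is monic of degree $n$. Since $X$ does not raise degrees, coprimality gives $XR_1=\chi R_1$ and $XR_2=\chi R_2$ with some $\chi\in F$.

If $\D\tau$ has coefficients in $F$, the leading coefficient of $R_2$ shows that $\chi=0$. One of $R_1,R_2$ is then an integral $g_0\tau^j+g_1\tau^{j-1}+\cdots$ with $j\geq1$ and $g_0\neq0$. Its two highest coefficients show that $\tau+g_1/(jg_0)$ is an integral.

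If $\D\tau/\tau$ has coefficients in $F$, then $\chi=nX\tau/\tau$, and $X$ preserves each space $F\tau^j$. Every monomial of $R_1\tau^{-n}$ and $R_2\tau^{-n}$ is then an integral, and one of them has the form $g\tau^j$ with $g\neq0$ and $j\neq0$.

In both cases, we have found an integral $\tau'$ of the same type as $\tau$ such that $F(\tau)$ is algebraic over $F(\tau')$. By the algebraic case, we may therefore assume $X\tau=0$. The argument above then gives $\chi=0$ for every integral $R_1/R_2$, so the coefficients of $R_1$ and $R_2$ are integrals in $F$.

It remains to show that $Y_i\tau=0$. Put $\vartheta=\tau$ in the first case and $\vartheta=\log\tau$ in the second. The functions $Y_i\vartheta$ belong to $F$, and they are integrals because $[X,Y_i]=0$. By the induction hypothesis, $Y_jY_i\vartheta=0$ for all $i,j$. Hence all brackets $[Y_j,Y_i]$ annihilate $\vartheta$, and so do the $Y_i$. This proves the lemma.

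\end{document}
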